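# How Many Slots Does Distributed Fair Scheduling Have to Waste?

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that divide a medium according to private fairness weights must spend some slots on coordination. The DSCFQ algorithm of Raeis and Golestani meets the disparity bound of centralized fair queueing up to an additive slack $\varepsilon>0$, and loses a constant fraction of the slots in doing so. We ask how many slots have to be lost. Consider $N$ labeled, permanently backlogged agents with a common start, error-free sensing, fixed real weights in a bounded range and bounded integer packet lengths. We show that the least worst-case number of wasted slots among the first $T$ is $N\log_2\log_2T+O(1)$ for every fixed positive slack, and $N\log_{3/2}\log_2T+O(1)$ for zero slack. We also determine the trade-off between these regimes, up to a constant independent of $T$ and of $\varepsilon\in[0,1]$. The upper bound is attained by a deterministic algorithm that encodes the weights in the times of a few deliberate failures. It stays fair under arbitrary arrivals, at a further cost of $O(\log N)$ slots each time a queue becomes empty or nonempty. The lower bound holds on average over the weights, even with shared randomness and full observation of all actions.

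## 1 Introduction

When several agents report over one channel, those with more important information should receive larger shares of it. Weighted fair queueing expresses this by giving agent $k$ a weight $\phi_k$ and keeping the services of backlogged agents, divided by their weights, close over every time interval. A central scheduler can keep the difference between agents $k$ and $j$ within $L_k^{\max}/\phi_k+L_j^{\max}/\phi_j$, where $L_k^{\max}$ is the largest packet length of agent $k$, and it never leaves the channel unused (Golestani 1994). Raeis and Golestani (2021) obtained the same guarantee, plus a slack, for agents that know only their own weights and coordinate by sensing the medium. Their algorithm pays with idle slots and collisions.

We ask how much of this payment is forced by the guarantee itself. In the model of Section 2, with $N$ permanently backlogged agents, slack $\varepsilon\in[0,1]$ and a horizon of $T$ slots, the answer is

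$$
N\log_2(1+\log_2T)+\kappa N\log_2\big(1+\log_2\min\{T,1/\varepsilon\}\big)+O(1),
$$

where $\kappa=1/\log_2(3/2)-1\approx0.71$. The error term depends on neither $T$ nor $\varepsilon$. Thus the fraction of useful slots can tend to one without any loss of fairness, but with real weights the total waste cannot stay bounded. Removing the slack multiplies the leading term by about $1.71$.

The two bases have a short explanation. One failed slot near time $t$ lets one agent publish about $\log_2t$ digits of its weight, through the choice of the slot. With positive slack, about $\log_2t$ digits must be public by time $t$, so each failure doubles the number of public digits. With zero slack, about $2\log_2t$ digits are needed, so each failure multiplies it by $3/2$.

Two things have to be proved to make this precise. First, $2\log_2t+O(1)$ digits must suffice for *all* weights, although two agents can be arbitrarily close to a tie. Second, no algorithm may do better by hiding information in successful slots, or by letting several agents share one failure.

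### 1.1 A Brief Background on DSCFQ

In Distributed Self-Clocked Fair Queueing (DSCFQ), agent $k$ waits for about $\alpha L/\phi_k$ idle slots before sending a packet of length $L$, and carries the rounding error over to its next packet. Colliding agents are separated by contention pulses. For a fixed scaling factor $\alpha$, Theorem 1 of Raeis and Golestani (2021) gives the slack $\varepsilon=2/\alpha$.

Idle slots therefore serve as the clock of DSCFQ. By Lemma 2 of that paper, a permanently backlogged agent has normalized service $w$ only after at least $\alpha w-1$ idle slots. The waste is thus linear in time for every fixed $\alpha$.

### 1.2 Related Work

Our scheduling rule is the least-start-tag rule of Goyal, Vin and Cheng (1997), run with specially chosen initial tags. Distributed schemes for weighted fairness before DSCFQ set backoffs (Vaidya, Bahl and Gupta 2000) or burst lengths (Jiang and Walrand 2007) according to the weights, and they contend throughout their operation. Liu et al. (2009) study how efficiency trades against short-term fairness for a family of CSMA algorithms. Learning protocols such as those of Fang et al. (2010) do reach collision-free periodic schedules, but they aim at equal shares. We know of no earlier lower bound on the waste needed for bounded disparity with private weights, and of no doubly logarithmic upper bound.

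Several of our ingredients have precedents. That one signal placed among $t$ slots carries about $\log t$ bits is classical (O'Reilly and Santoro 1991; Impagliazzo and Williams 2010). Deliberate collisions are used as messages in multi-player bandits (Boursier and Perchet 2019). Squaring the precision at each costly event is the source of the $\log\log T$ regret in posted pricing (Kleinberg and Leighton 2003). Our lower bound starts from the rectangle property of communication protocols (Kushilevitz and Nisan 1997).

Our initial tags are badly approximable in the inhomogeneous sense. The existence of such numbers, and the method of staying away from the grids given by good rational approximations, are classical (Cassels 1957). Tseng (2009) proved that they form a winning set in Schmidt's game. We need a version that is simultaneous over pairs of agents and computable from few digits of the weights, and we prove it directly.

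## 2 System Model and Problem Formulation

There are $N\ge2$ agents, labeled $1,\dots,N$, which start together. Agent $k$ has a fixed private weight $\phi_k$, and we write $x_k=1/\phi_k$. The agents know $N$ and an integer $M\ge N$ such that $1\le x_k\le M$ for all $k$. The packet lengths of agent $k$ are integers between $1$ and $L_k^{\max}\le M$, and are not under its control. An agent is *backlogged* in a slot if its queue is nonempty at the start of that slot, and *absent* otherwise. The network is *saturated* if all agents are always backlogged.

In each slot $t=1,2,\dots$, every agent takes an action from a finite set $\Sigma$. This set contains *listen*, *send* and *pulse*, and possibly other control symbols. A slot is *useful* if exactly one agent sends a packet and all others listen. A useful slot lasts as long as its packet and delivers it. No other slot delivers anything.

After each slot, all agents learn whether it was idle, useful or neither, and they learn the length of any delivered packet. As in DSCFQ, packet contents are not available for scheduling. An action is a measurable function of the agent's weight, the history of its own queue, the past feedback, and random seeds that are independent of the weights.

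Let $W_k(t)$ be the total length delivered by agent $k$ in the first $t$ slots. Its normalized service is $w_k(t)=x_kW_k(t)$, and $w_k(t_1,t_2)=w_k(t_2)-w_k(t_1)$. Let $\mathcal B(t_1,t_2)$ be the set of agents that are backlogged in all of the slots $t_1+1,\dots,t_2$.

**Definition 1.** For $\varepsilon\ge0$, an algorithm is *$\varepsilon$-fair* if in every execution, for all $t_1<t_2$ and $k,j\in\mathcal B(t_1,t_2)$,

$$
|w_k(t_1,t_2)-w_j(t_1,t_2)|\le\frac{L_k^{\max}}{\phi_k}+\frac{L_j^{\max}}{\phi_j}+\varepsilon. \tag{1}
$$

**Definition 2.** A slot is *wasted* if some agent is backlogged and the slot is not useful. We write $U(T)$ for the number of wasted slots among the first $T$.

The problem is to minimize $U(T)$ over $\varepsilon$-fair algorithms. From now on $\log$ means $\log_2$. Put $\lambda=\max\{0,\log(1/\varepsilon)\}$, with $\lambda=\infty$ when $\varepsilon=0$, so that $2^{-\lambda}=\min\{1,\varepsilon\}$. Define

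$$
\psi(y)=y+\min\{y,\lambda\},\qquad
F(T,\varepsilon)=\log(1+\log T)+\kappa\log\big(1+\min\{\log T,\lambda\}\big).
$$

Note that $(1+\kappa)\log(3/2)=1$.

## 3 Timing-Coded Fair Queueing (TCFQ)

In TCFQ, all agents simulate the same central scheduler on truncated weights, and they refine the truncation as time passes. Write $x^{[b]}$ for the vector with entries $2^{-b}\lfloor2^bx_k\rfloor$. Let $R$ be the least power of two with $R\ge(120N^2)^2$, and let $c=1/(4MR^6)$. Let $b_0$ be the least positive integer with

$$
4M^32^{-b_0}+(2M2^{-b_0})^{1/2}\le\frac{c}{16M^3}. \tag{2}
$$

Since $N\le M$, we have $b_0=O(\log M)$. These constants have not been optimized.

**Offsets.** To prevent near-ties, the agents start from slightly different tags. We define nested closed cubes $\mathcal C_r\subset\mathbb R^N$ of side $\sigma_r=R^{-r-2}$, beginning with $\mathcal C_0=[0,\sigma_0]^N$. Stage $r\ge1$ uses only $\tilde x=x^{[d_r]}$, where $d_r=\lceil\log M\rceil+(2r+2)\log R$.

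1. A triple $(k,j,q)$ with $k\ne j$ and $R^{r-1}\le q<R^r$ is *critical* if $|\tilde x_k/\tilde x_j-p/q|\le2/q^2$ for some integer $p$ coprime to the integer $q$.
2. Divide $\mathcal C_{r-1}$ into $R^N$ equal subcubes. A critical triple *excludes* a subcube if, at some point $u$ of it, $u_j-u_k$ is within $2\sigma_r$ of $(\tilde x_j/q)\mathbb Z$.
3. Let $\mathcal C_r$ be the lexicographically first subcube that is not excluded. Lemma 1 shows that there is one.

The *offset vector* $u$ is the common point of all the cubes. Let $u^{(b)}$ be the lowest corner of the last cube $\mathcal C_r$ with $d_r\le b$, or of $\mathcal C_0$ if there is none. It can be computed from $x^{[b]}$.

**Rounds.** Step $n$ is the part of the execution that ends with the $n$th delivery. Steps are grouped into rounds $i=1,2,\dots$, whose parameters are

$$
z_1=4,\qquad h_i=\max\{h\in\mathbb Z:\psi(h)\le z_i\},\qquad z_{i+1}=z_i+h_i.
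$$

Before the first step, the agents take turns announcing their entries of $x^{[b_0+4]}$, one bit per slot, by pulsing or listening. This start-up takes $O(N\log M)$ slots.

Round $i$ uses the public estimates $\hat x=x^{[b_0+z_i]}$ and $\hat u=u^{(b_0+z_i)}$. It consists of $N$ consecutive windows of $2^{h_i}$ steps each. Agent $k$ reads the next $h_i$ binary digits of $x_k$ as a position in the $k$th window. The step in that position is its *signaling step*.

**Common state.** Every agent keeps counters $A_1,\dots,A_N$, initially zero. The *estimated tag* of agent $k$ is $\hat S_k=A_k\hat x_k+\hat u_k$. Every agent also keeps a *list* of the agents believed to be backlogged, which initially contains everyone.

A *status change* is a passage from backlogged to absent or back. Absence in slot 1 counts as one change. An agent is *pending* if it has had more status changes than it has won elections, which are described below. In a saturated network nobody is ever pending.

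**Executing a step.**

1. *Selection.* Select the agent with the least estimated tag, breaking ties by label. If it is not on the list, provisionally increase its counter by one and select again. The first listed agent to be selected is *scheduled*.
2. *First slot.* Pending agents pulse, and so does an agent for which this is a signaling step. The scheduled agent sends unless it is pulsing. All others listen.
3. *Second slot.* If the first slot was not useful, it is repeated with only the pending agents pulsing.
4. *Update.* If one of these slots delivers a packet, its length is added to the counter of the scheduled agent, the provisional increases become final, and the step ends. Otherwise the provisional increases are discarded, an election is held, and the same step starts again.

While the list is empty, this procedure is suspended. Pending agents then pulse in every slot, and a busy slot is followed by an election.

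**Elections.** The candidates are the agents that are pending when the election starts. They run a binary countdown for $\lceil\log N\rceil$ slots. In slot $l$, a remaining candidate $k$ pulses if bit $l$ of $k-1$ is one, and a candidate that listens to a busy slot withdraws. The pattern of busy slots spells out the winner, whose membership in the list is then reversed.

## 4 Fairness Analysis of TCFQ

**Definition 3.** The *tag* of agent $k$ is $S_k=A_kx_k+u_k$.

**Theorem 1.** *In the model of Section 2, TCFQ with parameter $\varepsilon\ge0$ is $\varepsilon$-fair for all weights, packet lengths and arrival times.*

The proof rests on three lemmas. The first says that tags are never too close to each other, and that the offsets can be computed in time.

**Lemma 1.** *The cubes $\mathcal C_r$ are well defined, and $\|u-u^{(b)}\|_\infty\le(2M2^{-b})^{1/2}$. For all $k\ne j$ and all integers $m\ge1$ and $0\le a,a'\le m$,*

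$$
|(ax_k+u_k)-(a'x_j+u_j)|\ge c/m. \tag{3}
$$

*Proof.* Consider stage $r$. Fix $k,j$ and a range $Q\le q<2Q$. The reduced fractions that make such triples critical lie in an interval of length $4/Q^2$, and they are more than $1/(4Q^2)$ apart. There are therefore at most 17 of them, and at most $17N^2\log R$ critical triples in the stage.

On $\mathcal C_{r-1}$, the difference $u_j-u_k$ ranges over an interval of length $2\sigma_{r-1}$. Since $2\sigma_{r-1}+4\sigma_r<R^{-r}<\tilde x_j/q$, at most one point of $(\tilde x_j/q)\mathbb Z$ can cause exclusions. Along a row of subcubes in direction $j$, the ranges of $u_j-u_k$ are intervals of length $2\sigma_r$, shifted successively by $\sigma_r$. At most seven of them come within $2\sigma_r$ of that point. So at most $119N^2R^{N-1}\log R$ subcubes are excluded in all. This is less than $R^N$, because $\log R\le\sqrt R$ and $\sqrt R\ge120N^2$.

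If $u^{(b)}$ is taken from $\mathcal C_r$, then $d_{r+1}>b$, which gives $\sigma_r^2\le2M2^{-b}$. This proves the approximation bound.

Next, every critical triple of stage $r$ satisfies

$$
\operatorname{dist}\big(u_j-u_k,(x_j/q)\mathbb Z\big)\ge\sigma_r\ge\frac1{R^3q}. \tag{4}
$$

Indeed, suppose that $|u_j-u_k-lx_j/q|<\sigma_r$ for an integer $l$. Then $|l|/q\le\sigma_0+\sigma_r\le1$, so replacing $x_j$ by $\tilde x_j$ moves $lx_j/q$ by at most $2^{-d_r}\le\sigma_r$. The cube $\mathcal C_r$ would then have been excluded.

To prove (3), put $Q=2MR^3m$. By Dirichlet's approximation theorem, there are coprime $p,q$ with $1\le q\le Q$ and $|x_k/x_j-p/q|\le1/(qQ)\le1/q^2$. Choose $r$ with $R^{r-1}\le q<R^r$. Truncation to $d_r$ digits changes $x_k/x_j$ by at most $M2^{-d_r}\le1/q^2$, so $(k,j,q)$ is critical. The number $ax_k-a'x_j$ is within $Mm/(qQ)=1/(2R^3q)$ of the grid point $(ap-a'q)x_j/q$. By (4), its distance from $u_j-u_k$ is at least $1/(2R^3q)\ge1/(2R^3Q)=c/m$. ∎

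**Lemma 2.** *In every useful slot, the list equals the set of backlogged agents. Every election has a candidate. A step ends in a second slot if and only if it is a signaling step.*

*Proof.* An agent that is not pending has had its list entry reversed once for each status change, so its entry is correct. Nobody is pending in a useful slot, which gives the first claim.

If nobody is pending in a second slot, then the scheduled agent is backlogged and the slot is useful. So every election follows a slot with a pending agent. An agent stays pending until it wins an election, which gives the second claim.

A signaling step cannot end in a first slot. Conversely, suppose that a step ends in a second slot. Nobody was pending in that slot, and hence nobody was pending in the first slot just before it. That first slot can only have failed because of a signal. ∎

It follows that all agents identify the $N$ signaling steps of round $i$, and so learn $x^{[b_0+z_{i+1}]}$ by its end. By induction, they always hold the same list, counters and estimates.

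**Lemma 3.** *Whenever an agent $k$ is selected, $S_k\le\min_jS_j+2^{-\lambda}/2$. Here the tags include the provisional increases.*

*Proof.* We have $h_1\ge2$ and $\psi(h+1)\le\psi(h)+2$, so the integers $h_i$ are strictly increasing. Consider step $n$, in round $i$, and write $h=h_i$. Then $n\le N2^{h+1}\le2M2^h$.

Suppose for now that all tags are at most $2M^2n$ at the moment of selection. Then all counters are at most $m=4M^32^h$. Put $\mu=\min\{h,\lambda\}$. The number of public digits is $b=b_0+z_i\ge b_0+h+\mu\ge b_0+2\mu$. By Lemma 1 and (2), for every $j$,

$$
|\hat S_j-S_j|\le m2^{-b}+(2M2^{-b})^{1/2}\le\frac{c\,2^{-\mu}}{16M^3}.
$$

If $h\le\lambda$, this error is at most $c/(4m)$. The tags are at least $c/m$ apart by (3), so the selected agent has exactly the least tag. If $h>\lambda$, the error is at most $2^{-\lambda}/4$, and the claim again follows.

We now verify the supposed bound, by induction over the selections. Let $S^*$ be the largest tag at the start of step $n$, and assume $S^*\le1+(n-1)(M^2+M+1)$, which holds for $n=1$. The list is nonempty, and listed agents keep their tags during the selections. By the argument above, each selected agent therefore has tag at most $S^*+1$, and all provisional tags stay at most $S^*+1+M$. The delivery adds at most $M^2$. So throughout the step all tags are at most $1+n(M^2+M+1)\le2M^2n$. ∎

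*Proof of Theorem 1.* We claim that at all times

$$
S_k-S_j\le L_k^{\max}x_k+\varepsilon/2\qquad\text{for all }k\ne j. \tag{5}
$$

This holds initially because $u\in[0,1]^N$. The left side increases only after $k$ is selected. It is then at most $\varepsilon/2$ by Lemma 3, and it increases by at most $L_k^{\max}x_k$.

Applying (5) in both orders confines $S_k-S_j$ to an interval of length $L_k^{\max}x_k+L_j^{\max}x_j+\varepsilon$. If $k\in\mathcal B(t_1,t_2)$, then by Lemma 2 it is on the list at every delivery in $(t_1,t_2]$. The final value of its counter then grows only through its own packets, so its tag grows by exactly $w_k(t_1,t_2)$. The same holds for $j$, and (1) follows. ∎

## 5 Throughput Analysis of TCFQ

Let $J(T)$ be the total number of status changes in the first $T$ slots. It is zero in a saturated network.

**Theorem 2.** *In every execution of TCFQ, and for every $T\ge1$,*

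$$
U(T)\le N\,F(T,\varepsilon)+O(N\log M)+(2+\lceil\log N\rceil)\,J(T),
$$

*where the implied constant is absolute.*

The main term comes from the number of rounds.

**Lemma 4.** *At most $F(T,\varepsilon)+4$ rounds begin in the first $T$ slots.*

*Proof.* Since $\psi(h)=\min\{2h,h+\lambda\}$, we have $h_i=\lfloor\max\{z_i/2,z_i-\lambda\}\rfloor$. Hence

$$
z_{i+1}-2\ge\tfrac32(z_i-2),\qquad z_{i+1}-\lambda-1\ge2(z_i-\lambda-1), \tag{6}
$$

the second inequality for finite $\lambda$. Put $y=\log T$ and $\nu=\min\{y,\lambda\}$. A round with $z_i\ge2y+2$ has $h_i>y$, so it does not end in the first $T$ slots.

By the first inequality in (6), $z_i\ge2\nu+4$ for $i=1+\lceil(1+\kappa)\log(1+\nu)\rceil$. If $\nu=y$, we are done. Otherwise $\nu=\lambda$ and $z_i-\lambda-1\ge1+\nu$. By the second inequality, the value $2y+2$ is reached within $\lceil\log((2y+2)/(1+\nu))\rceil$ further rounds. The index of that round is at most $\kappa\log(1+\nu)+\log(1+y)+4$. ∎

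*Proof of Theorem 2.* The start-up wastes $O(N\log M)$ slots. By Lemma 2, an attempt at a step that ends in a delivery wastes one slot if the step is a signaling step, and none otherwise. By Lemma 4, there are at most $N(F(T,\varepsilon)+4)$ such slots.

An election, together with the one or two slots that trigger it, wastes at most $2+\lceil\log N\rceil$ slots. Each election is matched with a different earlier status change of its winner. An idle slot spent waiting with an empty list is not wasted, since nobody is pending and so all agents are absent. An attempt still in progress at time $T$ accounts for at most two more slots. ∎

If every $x_k$ is known to have at most $D\ge1$ binary digits after the point, signaling can stop once these are public. By (6), a saturated network then wastes at most $N\log_{3/2}D+O(N\log M)$ slots in its whole lifetime, even with zero slack.

## 6 Optimality of TCFQ

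For the converse we give the agents more power. They may share randomness, they may know $T$, and after each slot they see every agent's action. In this section, $C$ and $r_0\ge1$ denote constants that depend only on $N$, $|\Sigma|$ and $\max\{1,\varepsilon\}$. The value of $C$ may change from line to line.

**Theorem 3.** *Consider a saturated network in which $L_k^{\max}=1$ for all $k$, and in which $x_1,\dots,x_N$ are independent and uniform on $[1,2]$. Every algorithm that is $\varepsilon$-fair during the first $T$ slots satisfies*

$$
\mathbb E\,U(T)\ge N\,F(T,\varepsilon)-C.
$$

After conditioning on the seeds, we may assume that the algorithm is deterministic. Let $H_t$ be the record of all actions in the first $t$ slots. Let $X_k(t)\subseteq[1,2]$ be the set of values of $x_k$ for which agent $k$, shown the successive prefixes of $H_t$, would take its recorded actions. The vectors that produce $H_t$ form exactly the product $X_1(t)\times\dots\times X_N(t)$. In particular, the actions in slot $t$ are independent given $H_{t-1}$.

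**Definition 4.** The *information revealed* by agent $k$ is $I_k(t)=-\log|X_k(t)|$, where $|\cdot|$ is Lebesgue measure. Its increment is $\iota_k(t)=I_k(t)-I_k(t-1)$.

Thus $\iota_k(t)=\log(1/p)$, where $p$ is the conditional probability, given $H_{t-1}$, of the action that agent $k$ took. For integers $r\ge1$, put

$$
y_r=r-\sqrt r,\qquad \bar U_r=\mathbb E\,U(2^r),\qquad G_r=\{I_k(2^r)\ge\psi(y_r)\text{ for all }k\}.
$$

We use two lemmas. The first shows that fairness forces every agent to reveal information.

**Lemma 5.** *For $r_0\le r\le\log T$, we have $\Pr(G_r^c)\le C2^{-\sqrt r/2}+2^{1-r}\bar U_r$.*

*Proof.* Let $t=2^r$. By Markov's inequality, $U(t)\le t/2$ except with probability $2^{1-r}\bar U_r$. Assume that this holds. Some agent has then delivered at least $t/(2N)$ packets. By (1), for $r_0$ large, every agent has delivered at least $t/(8N)$. Put $m=\lfloor t/(24N)\rfloor$.

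Fix $k$ and some $j\ne k$, and let $\theta=x_j/(x_k+x_j)$. Among the first $i$ packets delivered by these two agents, let $n_i$ belong to $k$. After those packets,

$$
w_k-w_j=(x_k+x_j)Z_i(\theta),\qquad\text{where }Z_i(\theta)=n_i-i\theta.
$$

Therefore (1) implies

$$
|Z_i(\theta)-Z_l(\theta)|\le1+\varepsilon\qquad(0\le i,l\le3m). \tag{7}
$$

By Dirichlet's theorem, choose coprime $p,q$ with $1\le q\le m$ and $|\theta-p/q|\le1/(qm)$. Modulo one, any $q$ consecutive values of $Z_i(\theta)$ come within $1/m\le1/q$ of every point of some translate of $\frac1q\mathbb Z$. Hence, among any $m$ consecutive values, the largest exceeds the smallest by at least $1-3/q$.

Apply this to $\mathcal I=\{1,\dots,m\}$ and $\mathcal J=\{2m+1,\dots,3m\}$. The two differences

$$
\max_{\mathcal I}Z_i(\theta)-\min_{\mathcal J}Z_i(\theta)\qquad\text{and}\qquad\max_{\mathcal J}Z_i(\theta)-\min_{\mathcal I}Z_i(\theta)
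$$

have sum at least $2-6/q$. By (7), each of them is at least $1-6/q-\varepsilon$.

Now replace $x_k$ by any $x_k'\in X_k(t)$, and let $\theta'$ be the new ratio. The record is unchanged, so (7) holds for $\theta'$ with the same $n_i$. If $\theta'>\theta$, the first difference above grows by at least $m|\theta'-\theta|$. If $\theta'<\theta$, the second one does. Hence $m|\theta'-\theta|\le2\varepsilon+6/q$. Since $|\partial\theta/\partial x_k|\ge1/16$, we obtain

$$
|X_k(t)|\le32(2\varepsilon+6/q)/m. \tag{8}
$$

The same derivative bound shows that $\theta$ has density at most 16. For each fixed positive integer $q$, the probability that $q\theta$ is within $1/m$ of an integer is thus at most $32/m$. So the denominator chosen above exceeds $m2^{-\sqrt r/2}$, except with probability $32\cdot2^{-\sqrt r/2}$. In that case (8) gives

$$
|X_k(t)|\le C2^{-r}\big(2^{-\lambda}+2^{-r+\sqrt r/2}\big)\le C2^{-\psi(r)+\sqrt r/2}.
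$$

For $r_0$ large, this yields $I_k(t)\ge\psi(r)-\sqrt r\ge\psi(y_r)$. A union bound over $k$ completes the proof. ∎

The second lemma shows that, up to a small remainder, information is revealed only in wasted slots, by one agent at a time, and at most $y_r$ bits at once. Let $\omega_t$ be the indicator that slot $t$ is wasted. For $r\ge1$ and $2^r<t\le2^{r+1}$, define the remainder

$$
\rho_t=\sum_k\iota_k(t)-\omega_t\min\{y_r,\max_k\iota_k(t)\}\ \ge0.
$$

**Lemma 6.** *For such $t$, we have $\mathbb E\rho_t\le C\sqrt r\;\mathbb E\omega_t+C2^{-r-\sqrt r}$.*

*Proof.* Condition on $H_{t-1}$ throughout, and let $\pi$ be the probability that slot $t$ is wasted. Let $p_k(\cdot)$ be the distribution of the action of agent $k$, and let $a_k^*$ be a most likely action, so that $p_k(a_k^*)\ge1/|\Sigma|$.

Given the actions of the others, at most one action of agent $k$ makes the slot useful. By independence, this has two consequences. First, $p_k(a_k^*)\ge1-\pi$. Second, for $a\ne a_k^*$,

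$$
\Pr(\text{useful}\mid k\text{ takes }a)\le\Pr(\text{wasted}\mid k\text{ takes }a_k^*)\le|\Sigma|\pi. \tag{9}
$$

In a wasted slot, call the agent with the largest $\iota_k(t)$ the *leader*, breaking ties by label. A useful slot has no leader. Then

$$
\rho_t=\sum_k\iota_k(t)\,\mathbf 1\{k\text{ is not the leader}\}+\omega_t\big(\max_k\iota_k(t)-y_r\big)^+. \tag{10}
$$

An action $a$ of agent $k$ with probability $p>0$ contributes

$$
p\log(1/p)\Pr(k\text{ is not the leader}\mid k\text{ takes }a)
$$

to the expectation of the first sum. For $a=a_k^*$, this is at most $2(1-p)\le2\pi$. For $a\ne a_k^*$, we have $p\le\pi$. Agent $k$ then fails to be the leader only if the slot is useful, or if another agent takes an action of probability at most $p$. By (9) and independence, this has probability at most $|\Sigma|\pi+N|\Sigma|p\le C\pi$. Since $p\log(1/p)\le1$, the first sum in (10) has expectation at most $C\pi$.

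The last term in (10) is at most $2\sqrt r\,\omega_t+\sum_k(\iota_k(t)-r-\sqrt r)^+$. With $\beta=2^{-r-\sqrt r}$, an action of probability $p$ contributes $p(\log(\beta/p))^+\le\beta$ to the expectation of this sum. The last term thus has expectation at most $2\sqrt r\,\pi+N|\Sigma|\beta$. Averaging over $H_{t-1}$ proves the lemma. ∎

*Proof of Theorem 3.* We measure progress with the increasing concave function

$$
f(z)=\log(1+z)+\kappa\log\big(1+\min\{z,2\lambda\}\big).
$$

It satisfies $0\le f(z)\le2\log(1+z)$ and, for $z,d\ge0$,

$$
f(z+d)-f(z)\le(1+\kappa)\log\Big(1+\frac d{1+z}\Big)\le\frac{3d}{1+z}. \tag{11}
$$

Its key property is that, for $y\ge0$,

$$
f(z+y)-f(z)\le1\qquad\text{whenever }z\ge\psi(y). \tag{12}
$$

If $y\le\lambda$, then $z\ge2y$, and (11) gives the bound $(1+\kappa)\log(3/2)=1$. If $y>\lambda$, then $z\ge\max\{y,2\lambda\}$. Only the first term of $f$ changes in this case, and it changes by at most one.

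Put $\Phi_r=\sum_k\mathbb Ef(I_k(2^r))$. The first two slots reveal at most $2N\log|\Sigma|$ bits in expectation. Summing Lemma 6 over the later slots, and using $\sum_s2^{-\sqrt s}<\infty$, gives

$$
\sum_k\mathbb EI_k(2^r)\le C+Cr\bar U_r. \tag{13}
$$

Call $r$ *heavy* if $\bar U_r>r^{1/4}$, and *light* otherwise. For heavy $r$, Jensen's inequality and (13) give $\Phi_r\le2N\log(C+C\bar U_r^5)$, and therefore

$$
\Phi_r\le\bar U_r+C. \tag{14}
$$

This also holds for $r=r_0$, where $\Phi_r\le C$.

Next suppose that $r\ge r_0$, that $r+1\le\log T$, and that $r+1$ is light. On $G_r$, all $I_k$ are at least $\psi(y_r)\ge y_r$ from time $2^r$ on. By (11) and (12), each slot $t\in(2^r,2^{r+1}]$ then increases $\sum_kf(I_k)$ by at most

$$
\omega_t+\frac{3\rho_t}{1+y_r}\le\omega_t+\frac{6\rho_t}r.
$$

On the complement, Lemma 5 and $\bar U_r\le\bar U_{r+1}\le(r+1)^{1/4}$ give $\Pr(G_r^c)\le C2^{-\sqrt r/2}$. Since $f(z)^2\le Cz$, the Cauchy–Schwarz inequality and (13) give

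$$
\mathbb E\big[f(I_k(2^{r+1}))\mathbf 1_{G_r^c}\big]\le Cr2^{-\sqrt r/4}.
$$

Combining the two cases with Lemma 6, we obtain

$$
\Phi_{r+1}-\Phi_r\le\Big(1+\frac C{\sqrt r}\Big)(\bar U_{r+1}-\bar U_r)+Cr2^{-\sqrt r/4}. \tag{15}
$$

Let $K=\lfloor\log T\rfloor$. Since $F(T,\varepsilon)\le2\log(2+K)$, the theorem is immediate if $K\le r_0$ or if $K$ is heavy. Otherwise, let $s$ be the largest heavy index in $[r_0,K]$, or $s=r_0$ if there is none. Then (15) applies for $s\le r<K$.

The terms $(\bar U_{r+1}-\bar U_r)/\sqrt r$ in this range with $2^l\le r<2^{l+1}$ add up to at most $2^{(l+1)/4-l/2}$. This is summable in $l$, and $r2^{-\sqrt r/4}$ is summable in $r$. Summing (15) and using (14) at $s$ therefore gives

$$
\Phi_K\le\bar U_K+C.
$$

Finally, $K$ is light, so $\Pr(G_K^c)\le C2^{-\sqrt K/2}$. Together with (11), this gives

$$
\Phi_K\ge N\Pr(G_K)f(y_K)\ge Nf(y_K)-C\ge Nf(\log T)-C\ge NF(T,\varepsilon)-C.
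$$

Since $\mathbb E\,U(T)\ge\bar U_K$, the theorem follows. ∎

Let $U^*(T,\varepsilon)$ be the infimum, over $\varepsilon$-fair algorithms, of the expected waste in a saturated network under the worst weights and packet lengths. Theorems 1–3 determine it.

**Corollary 1.** *In the model of Section 2, with $N$, $M$ and $\Sigma$ fixed,*

$$
U^*(T,\varepsilon)=N\,F(T,\varepsilon)+O(1),
$$

*uniformly in $T\ge1$ and $0\le\varepsilon\le1$. As $T\to\infty$, we have $U^*(T,\varepsilon)=N\log_2\log_2T+O(1)$ for each fixed $\varepsilon>0$, and $U^*(T,0)=N\log_{3/2}\log_2T+O(1)$.*

Although the target shares depend on only $N-1$ ratios, the coefficient is $N$. A product set on which a ratio is nearly constant must be narrow in both coordinates, so every agent has to reveal its weight.

## 7 Conclusion

We determined, up to an additive constant, how many slots a saturated single-hop network must waste to keep the service disparity within a given slack of the centralized bound. The waste is doubly logarithmic in time, and the base of the outer logarithm drops from $2$ to $3/2$ when the slack vanishes.

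TCFQ needs labels and a common start, which DSCFQ does not. It also relies on fixed weights and on error-free sensing of slots and packet lengths. The additive constants in our two bounds are not matched in their dependence on $N$. The least waste under sensing errors or drifting weights remains open.

## References

- Boursier, E., and Perchet, V. 2019. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*.
- Cassels, J. W. S. 1957. *An Introduction to Diophantine Approximation*. Cambridge University Press.
- Fang, M.; Malone, D.; Duffy, K. R.; and Leith, D. J. 2010. Decentralised learning MACs for collision-free access in WLANs. arXiv:1009.4386.
- Golestani, S. J. 1994. A self-clocked fair queueing scheme for broadband applications. *IEEE INFOCOM*.
- Goyal, P.; Vin, H. M.; and Cheng, H. 1997. Start-time fair queueing: A scheduling algorithm for integrated services packet switching networks. *IEEE/ACM Transactions on Networking* 5(5).
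- Impagliazzo, R., and Williams, R. 2010. Communication complexity with synchronized clocks. *IEEE Conference on Computational Complexity*.
- Jiang, L., and Walrand, J. 2007. Distributed fair scheduling using variable transmission lengths in carrier-sensing-based wireless networks. arXiv:0712.2054.
- Kleinberg, R., and Leighton, T. 2003. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *IEEE FOCS*.
- Kushilevitz, E., and Nisan, N. 1997. *Communication Complexity*. Cambridge University Press.
- Liu, J.; Yi, Y.; Proutiere, A.; Chiang, M.; and Poor, H. V. 2009. Convergence and tradeoff of utility-optimal CSMA. arXiv:0902.1996.
- O'Reilly, U.-M., and Santoro, N. 1991. The expressiveness of silence: Optimal algorithms for synchronous communication of information. Technical Report TR-195, Carleton University.
- Raeis, M., and Golestani, S. J. 2021. Distributed fair scheduling for information exchange in multi-agent systems. *ICAPS*. arXiv:2102.08814.
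- Tseng, J. 2009. Badly approximable affine forms and Schmidt games. *Journal of Number Theory* 129. arXiv:0812.2281.
- Vaidya, N. H.; Bahl, P.; and Gupta, S. 2000. Distributed fair scheduling in a wireless LAN. *ACM MobiCom*.
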